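# Feature Extraction for Universal Hypothesis Testing under Memoryless Noise via Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatched universal test sees its data through $d$ features, and features are judged by the divergence they retain on average over the alternatives. We study the best features in two models: an arbitrary weighted family of product distributions over a finite alphabet, observed through symmetric memoryless noise, and an arbitrary weighted family of signals in white Gaussian noise. The null is the mixture of the alternatives; other nulls reduce to this case at the cost of one feature. The results are:

(i) Any $d$ features can be replaced by a quantizer of a slightly less noisy observation, and any quantizer can be implemented with two features. The multiplicative and additive losses are polynomial in $d$, the inverse noise margin and, in the discrete model, the number of letters. They do not depend on the number of alternatives or the dimension of the observation.

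(ii) For random words seen through a binary symmetric channel, capacity is a threshold, with high probability. At rates below it, two features retain a divergence linear in the word length. At rates above it, $d$ features retain $O(d^8)$ nats.

(iii) For isotropic Gaussian signals of dimension $m\to\infty$ and signal-to-noise ratio $m^a$, any fixed number $d\ge2$ of optimal features retains the fraction $\max\{0,1-2/a\}$ of the divergence.

## I. Introduction

### A. The Mismatched Universal Test

Let $\mathcal F$ be the span of $d$ bounded measurable functions, called features, on an observation space $\mathsf Z$. Writing $\nu(f)$ for $\int f\,d\nu$, the mismatched divergence is
$$D^{\rm MM}_{\mathcal F}(\nu\|\pi^0)=\sup_{f\in\mathcal F}\{\nu(f)-\log\pi^0(e^f)\}.$$
Adding constants to $\mathcal F$ does not change it.

The mismatched test [2] rejects the null $\pi^0$ when this quantity, evaluated at the empirical distribution, exceeds a threshold. Its false-alarm exponent is at least the threshold, and it detects an alternative $\pi^1$ whenever the threshold is below $D^{\rm MM}_{\mathcal F}(\pi^1\|\pi^0)$. Under the null, the normalized statistic has asymptotic variance $d/2$, however large $\mathsf Z$ is. One therefore wants few features that retain much divergence.

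### B. The Feature Extraction Problem

Given alternatives $\{\pi^\theta\}$ and a probability measure $\mu$ of weights, Huang and Meyn [1] proposed to solve
$$V_d(\pi^0)=\sup_{\dim\mathcal F\le d}\int D^{\rm MM}_{\mathcal F}(\pi^\theta\|\pi^0)\,\mu(d\theta). \tag{1}$$
They showed that an exponential family of fixed dimension $d$ can hold on the order of $|\mathsf Z|^{\lfloor d/2\rfloor}$ distinguishable distributions. This led them to hope that few features could serve a large, even continuous, family of alternatives. They left that question open, and their algorithm for (1) has only a local guarantee.

Two things remain to be understood: which families can be served by few features, and what such features look like.

### C. Contributions of this paper

We answer both questions for alternatives observed through memoryless noise, up to factors polynomial in $d$ and an arbitrarily small change in the noise level. Few features retain much divergence precisely when the observation space can be cut into cells that are rare under the null, and such that typical alternatives almost never leave their own cell (Theorem II.3). Two features then suffice. Thus the growth in $d$ of the count in [1] cannot be exploited under such noise, although it can be without noise (Example II.5). Section IV uses the theorem to solve two models.

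Partitions appear in [2] as a special case of the mismatched test, with one feature per cell. Placing all cells on a convex curve, as in Lemma II.2, is a quantitative form of the two-dimensional construction in the appendix of [1]. Our main contribution is the converse.

Problem (1) is a form of exponential family PCA [3]. It is also the Donsker–Varadhan bound on mutual information with an inner-product critic [4]. The optimal unconstrained critic for Gaussian data is analyzed in [5], [6], and [7] bounds the error of low-rank critics through spectral decay. We know of no published result that reduces arbitrary nonlinear features, for arbitrary signal families, to quantizers.

The proof borrows several ideas:

- rescaling a low-rank matrix by a covariance, from Forster [8];
- stabilizing a subspace by rounding, from private learning [9];
- random partitions by first arrival, from [10];
- concentration about a barycenter in nonpositive curvature, from [11], [12].

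The quantizer in the Gaussian example uses the Poisson representation of [13], and is related to the foams of [14].

## II. Features and Quantizers

Throughout, $\theta\sim\mu$, the observation $Z$ has law $\pi^\theta$ given $\theta$, and $\bar\pi$ is the law of $Z$. Put $V_d=V_d(\bar\pi)$, so that $V_d\le I(\theta;Z)$. Logarithms are natural, and $C$ denotes absolute constants.

The choice of $\bar\pi$ as the null loses little.

**Lemma II.1.** *If $\pi^0$ and $\bar\pi$ are mutually absolutely continuous and $D_0=D(\bar\pi\|\pi^0)<\infty$, then*
$$D_0+V_{d-1}\le V_d(\pi^0)\le D_0+V_{d+1}.$$

*Proof.* Let $b=\log(d\bar\pi/d\pi^0)$. Then
$$\pi^\theta(f+b)-\log\pi^0(e^{f+b})=\pi^\theta(b)+\pi^\theta(f)-\log\bar\pi(e^f),$$
and $\pi^\theta(b)$ averages to $D_0$. Adjoining $b$ to the features gives both inequalities. If $b$ is unbounded, clip it and pass to the limit by dominated convergence and Fatou's lemma. ∎

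### A. The Value of a Quantizer

A quantizer is a countable measurable partition $\mathcal A$ of $\mathsf Z$. For $\lambda>0$ define
$$q_\lambda(\theta,\mathcal A)=\sup_{A\in\mathcal A}\min\Big\{\log\frac1{\bar\pi(A)},\ \lambda\log\frac1{\pi^\theta(A^c)}\Big\},\qquad Q_\lambda=\sup_{\mathcal A}\int q_\lambda(\theta,\mathcal A)\,\mu(d\theta).$$
The first term rewards a rare cell and the second a reliable one. Finite partitions give the same supremum, by monotone convergence. Also $Q_{1/2}\le Q_\lambda\le2\lambda Q_{1/2}$ for $\lambda\ge1/2$.

**Lemma II.2.** *For every family of alternatives, $V_1\le1+\log2$ and $V_2\ge Q_{1/2}-3$.*

*Proof.* For a single feature $\psi$, the mismatched divergence is $\Lambda^*(\pi^\theta(\psi))$, where $\Lambda^*$ is the Cramér transform of $\psi$ under $\bar\pi$. By convexity its average is at most $\mathsf E\Lambda^*(\psi(Z))$. The two Chernoff bounds give $\mathsf P\{\Lambda^*(\psi(Z))>t\}\le2e^{-t}$. Integrating proves the first claim.

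For the second, divide the unit circle into arcs occupying the fractions $\bar\pi(A)$, $A\in\mathcal A$, with midpoints $\zeta_A$. Let $\zeta(z)=\zeta_A$ for $z\in A$, and use the two coordinates of $\zeta$ as features.

Suppose $\bar\pi(A)\le e^{-\ell}$ and $\pi^\theta(A^c)\le e^{-2\ell}$. The function $f=-e^{2\ell}|\zeta-\zeta_A|^2/4$ is affine in the features, and $\pi^\theta(f)\ge-1$.

Measure distance along the circle as a fraction of its length. If a point of the arc of $A'\ne A$ is at distance $t$ from $\zeta_A$, then $\zeta_{A'}$ is at distance at least $t/2$ from $\zeta_A$. Hence $|\zeta_{A'}-\zeta_A|\ge2t$, and
$$\bar\pi(e^f)\le e^{-\ell}+\int_{\mathbb R}\exp(-e^{2\ell}t^2)\,dt\le3e^{-\ell}.$$
The mismatched divergence is therefore at least $\ell-3$. ∎

### B. Noisy Alternatives

We assume that $\theta\to W\to Z$ is a Markov chain of one of two kinds, with $0<\delta<1$.

**(P)** $\mathsf Z=\mathsf X^m$ with $\mathsf X$ finite. Given $\theta$, the word $W$ has an arbitrary product distribution. To obtain $Z$, each letter of $W$ is replaced, independently with probability $\delta$, by a uniformly random letter. Put $\beta=(|\mathsf X|/\delta)^4$.

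**(G)** $\mathsf Z=\mathbb R^m$ and $\theta\in\mathbb R^m$. Given $\theta$, we have $W\sim N(\theta,(1-\delta)\mathrm{Id})$. Given $W$, we have $Z\sim N(W,\delta\,\mathrm{Id})$. Put $\beta=1/\delta$.

Every family of product distributions with letter probabilities at least $\delta/|\mathsf X|$ has the form (P). Every family of signals in unit white Gaussian noise has the form (G), for each $\delta$. Nothing is assumed about $\mu$.

A tilde marks quantities defined for the cleaner observation $W$. Thus $\tilde\pi^\theta$ is its conditional law, $\tilde\pi$ is its marginal law, and $\tilde V_d,\tilde q_\lambda,\tilde Q_\lambda$ are the corresponding values.

**Theorem II.3.** *Assume (P) or (G). Let $d\ge2$, $0<\eta\le1$ and $\lambda=C\beta d^7/\eta^3$. Then*
$$Q_{1/2}-3\ \le\ V_2\ \le\ V_d\ \le\ (1+\eta)\,\tilde Q_\lambda+Cd\lambda. \tag{2}$$
*In particular,*
$$V_d\le C\beta d^7(\tilde V_2+d). \tag{3}$$

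The two ends of (2) are the same functional, evaluated with different weights on reliability and at different noise levels. Inequality (3) follows from (2) with $\eta=1$ and from Lemma II.2 applied to $W$. The upper bound in (2) is proved in Section III.

For orders of growth, the change of noise level almost never matters.

**Corollary II.4.** *Fix a sequence, indexed by $k$, of weighted families of one of two kinds:*

- *product distributions over a fixed $\mathsf X$, with each letter then replaced at random with probability $t\in(0,1)$;*
- *signals, observed in white Gaussian noise of variance $t>0$.*

*Let $g_k\ge1$. For every noise level $t$ with at most one exception, and every fixed $d\ge2$, we have $V_d=O(g_k)$ if and only if $V_2=O(g_k)$.*

*Proof.* If $V_2=O(g_k)$ at one level, then (3) gives $V_d=O(g_k)$ at every higher level. Let $t^*$ be the infimum of the levels at which $V_2=O(g_k)$. Both statements hold above $t^*$, and both fail below it. ∎

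**Example II.5.** Some noise is needed. Let the alternatives be the uniform distributions on all pairs $\{i,j\}\subset\{1,\dots,N\}$, equally weighted. The functions $-t(z-i)^2(z-j)^2$ with $t\to\infty$ show that $V_4=\log(N/2)$. A random pair lies inside a cell $A$ with probability at most $\bar\pi(A)^2$, so
$$Q_\lambda\le\lambda\log2+\sum_A\bar\pi(A)^2\log\frac1{\bar\pi(A)}\le\lambda+1.$$

## III. From Features to a Quantizer

The log-likelihood ratio built from $d$ features is an inner product $u(\theta)^\top v(z)$ in dimension $n=d+1$. If both vectors had length at most $e^T$ in some coordinates, then $O(nT)$ nats would describe $u$ accurately enough, and the features would be worth $O(nT)$.

We construct such coordinates as a piecewise constant function of $W$, reducing $T$ by a constant factor at each stage. The features are then worth at most the information in the piece, plus $O(nT)$. The noise forces the pieces to form a reliable quantizer.

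### A. Two Lemmas on Ellipsoids

For positive definite $n\times n$ matrices, let $\rho(S,S')$ be the least $r$ with $e^{-r}S\preceq S'\preceq e^rS$. This is the Thompson metric. The following lemmas are proved in the Appendix. Only the first uses (P) or (G).

**Lemma III.1.** *Let $T\ge1$, let $x:\mathsf Z\to\mathbb R^n$ be measurable with $|x|\le1$, and put*
$$S(w)=e^{-T}\mathrm{Id}+\mathsf E[x(Z)x(Z)^\top\mid W=w].$$
*For each $\theta$ there is a positive definite $\bar S(\theta)$ such that, for all $r>0$,*
$$\tilde\pi^\theta\{w:\rho(S(w),\bar S(\theta))>r\}\le2\cdot9^n\exp\Big(-\frac{r^2}{32\beta n^2T}\Big).$$

**Lemma III.2.** *For $T\ge30$ there is a random map $L$, from the positive definite matrices to a random countable set of invertible matrices, with two properties.*

1. *Almost surely, $\rho(L(S)L(S)^\top,S)\le T/10$ for all $S$.*
2. *For each fixed $S$ and $r>0$, the map $L$ is constant on the closed $\rho$-ball of radius $r$ about $S$, outside an event of probability at most $400n^2r/T+4n^3e^{-T/(200n)}$.*

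### B. The Construction

Fix $d$ features and a measurable choice $\theta\mapsto f_\theta\in\mathcal F$ taking finitely many values. Put
$$h(\theta,z)=f_\theta(z)-\log\bar\pi(e^{f_\theta}).$$
By monotone convergence, $V_d$ is the supremum of $\mathsf Eh(\theta,Z)$ over all such choices. It suffices to bound this expectation, and we may assume it is nonnegative.

We have $\bar\pi(e^{h(\theta,\cdot)})=1$. Also $h=u(\theta)^\top v(z)$ with $u,v\in\mathbb R^n$, where $u$ takes finitely many values and, after scaling, $|v|\le1$. Define
$$H=\max\{h(\theta,Z),0\},\qquad M=\mathsf E\big[\,|h(\theta,Z)|\ \big|\ \theta,W\big].$$
Since $\mathsf Eh\ge0$, we have $\mathsf EM\le2\mathsf EH$.

The parameters are
$$\eta_0=\frac\eta5,\quad \kappa=\frac{10n}{\eta_0},\quad c=\frac{\eta_0}{12000n^2},\quad \gamma=\frac{c^2}{32\beta n^2},\quad \lambda=\frac{6\kappa}\gamma,$$
and the levels are
$$T_j=\Big(\frac43\Big)^{J-j}\,\frac{100n}{\gamma},\qquad 0\le j\le J.$$
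Take $J$ so large that $|u|\le T_0$. Note that $\lambda\le C\beta d^7/\eta^3$ and $\kappa T_J\le Cd\lambda$. As $\tilde Q_\lambda$ increases with $\lambda$, it is enough to prove (2) for this $\lambda$.

Let $L_0,\dots,L_{J-1}$ be maps from Lemma III.2 with $T=T_0,\dots,T_{J-1}$. They are independent of one another and of $(\theta,W,Z)$.

For an invertible matrix $G$, let $S_{j,G}(w)$ and $\bar S_{j,G}(\theta)$ be given by Lemma III.1 with $T=T_j$ and $x=Gv\,\mathbf 1\{|Gv|\le1\}$. Define coordinates recursively by $G_0(w)=\mathrm{Id}$ and
$$G_{j+1}(w)=e^{-T_j/10}\,L_j\big(S_{j,G_j(w)}(w)\big)^{-1}\,G_j(w). \tag{4}$$

Let $\mathcal A_j$ be the partition according to the value of $(G_0,\dots,G_j)$. These partitions are countable and nested. Write $A_j(w)$ for the cell containing $w$, and $a_j(w)=-\log\tilde\pi(A_j(w))$.

Let $j^*(w)$ be the first $j$ with $a_j(w)\ge\kappa T_j$, or $J$ if there is none. The cells $A_{j^*(w)}(w)$ form a partition $\mathcal A$. This is our quantizer.

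### C. Analysis

**Lemma III.3.** *Fix the maps $L_j$. There is a random variable $\Delta\ge0$ with $\mathsf E\Delta\le4n\log(1+2\mathsf EH)+9n$ such that, for all $j$,*
$$H\le a_j(W)+10nT_j+\Delta. \tag{5}$$

*Proof.* Write $G_j=G_j(W)$ and $S=S_{j,G_j}(W)$. We bound the lengths of the two vectors in the new coordinates, and then describe $u$ by a code.

*The vector $u$.* Put $u_j=G_j^{-\top}u(\theta)$. On the event $|G_jv|\le1$ we have $|h|\le|u_j|$. So (4) and Lemma III.2 give
$$|u_{j+1}|^2\le e^{3T_j/10}\,u_j^\top Su_j\le e^{3T_j/10}\big(e^{-T_j}|u_j|^2+|u_j|M\big).$$
If $|u_j|\le e^{T_j}(1+M)$, the right side is at most $2e^{13T_j/10}(1+M)^2\le e^{2T_{j+1}}(1+M)^2$. By induction,
$$|u_j|\le e^{T_j}(1+M)\quad\text{for all }j.$$

*The vector $v$.* Put $v_j=G_jv(Z)$. Then
$$|v_{j+1}|^2\le e^{-T_j/10}\,v_j^\top S^{-1}v_j.$$
The conditional mean of $v_j^\top S^{-1}v_j\,\mathbf 1\{|v_j|\le1\}$ given $W$ is at most $n$. Hence
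$$\mathsf P\{|v_j|\le1<|v_{j+1}|\}\le ne^{-T_j/10},$$
and $\xi=\sum_{j<J}T_j\mathbf 1\{|v_j|\le1<|v_{j+1}|\}$ has mean at most $1$.

Since $S\succeq e^{-T_j}\mathrm{Id}$, we always have $|v_{j+1}|\le e^{T_j/2}|v_j|$. Also $|v_0|\le1$ and $\sum_{i\ge j}T_i\le4T_j$. Therefore $|v_j|\le e^{2\xi}$ for all $j$.

*The code.* Consider a level $j$, a cell $A\in\mathcal A_j$ with coordinates $G$, and an integer $k\ge1$. Among the vectors $G^{-\top}u(\theta')$ of length at most $e^k$, choose a maximal $e^{-k}$-separated set. It has at most $(1+2e^{2k})^n\le e^{3kn}$ elements. Give each the weight
$$\omega=\tilde\pi(A)\,e^{-3kn-k-(J-j+1)}.$$
The total weight over all $j$, $A$ and $k$ is at most $1$.

Summing over all chosen elements, put $B(z)=\log\big(1+\sum\omega\,e^{h(\theta',z)}\big)$. Then $\bar\pi(e^B)\le2$, so $\mathsf EB(Z)\le\log2$.

Now take $A=A_j(W)$ and $k=\lceil T_j+\log(1+M)+2\xi\rceil$. Both $u_j$ and $v_j$ have length at most $e^k$. So some chosen element satisfies
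$$h(\theta,Z)\le h(\theta',Z)+1\le1+\log(1/\omega)+B(Z).$$
The right side is nonnegative, and $J-j+1\le T_j$. This proves (5) with
$$\Delta=4n\log(1+M)+8n\xi+B(Z).$$
Jensen's inequality bounds its mean. ∎

Next we show that most alternatives have a reliable cell. Given $\theta$, run the recursion (4) with $\bar S_{j,G}(\theta)$ in place of $S_{j,G}(w)$, and call the resulting matrices $G_j^*$. Put
$$A_j^*(\theta)=\{w:G_i(w)=G_i^*\text{ for all }i\le j\},\qquad r_{ij}=c\,T_i^{3/4}T_j^{1/4}.$$
Call $\theta$ *$j$-padded* if, for every $i<j$, the map $L_i$ is constant on the ball of radius $r_{ij}$ about $\bar S_{i,G_i^*}(\theta)$.

**Lemma III.4.** *Each $\theta$ is $j$-padded with probability at least $1-\eta_0$. When it is, $\tilde\pi^\theta(A_j^*(\theta)^c)\le e^{-\gamma T_j}$.*

*Proof.* The matrix $G_i^*$ depends only on $\theta$ and $L_0,\dots,L_{i-1}$. By Lemma III.2, the probability of not being $j$-padded is at most
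$$400n^2c\sum_{k\ge1}(3/4)^{k/4}+\sum_i4n^3e^{-T_i/(200n)}\le\eta_0 .$$
Here the first sum is less than $14$, and the second is at most $\eta_0/2$ by the choice of $T_J$.

Suppose that $\theta$ is $j$-padded. If $\rho(S_{i,G_i^*}(w),\bar S_{i,G_i^*}(\theta))\le r_{ij}$ for all $i<j$, then induction on $i$ gives $w\in A_j^*(\theta)$. By Lemma III.1, the remaining $w$ have $\tilde\pi^\theta$-measure at most
$$\sum_{i<j}2\cdot9^ne^{-\gamma\sqrt{T_iT_j}}\le2\cdot9^n\sum_{k\ge1}e^{-\gamma T_j(1+k/7)}\le e^{-\gamma T_j},$$
since $\gamma T_j\ge100n$. ∎

*Proof of Theorem II.3.* We have $H\le T_0$. When $H\ge4\kappa T_J$, let $j=j(H)\ge1$ be the level with
$$4\kappa T_j\le H<4\kappa T_{j-1}.$$
In particular $H<6\kappa T_j$. We claim that if $\theta$ is $j$-padded and $W\in A_j^*(\theta)$, then
$$H\le(1+\eta_0)\,\tilde q_\lambda(\theta,\mathcal A)+2\Delta. \tag{6}$$

First suppose $a_j(W)<\kappa T_j$. Then (5) gives $H\le2\kappa T_j+\Delta\le H/2+\Delta$, and (6) holds.

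Otherwise $i=j^*(W)\le j$ and $a_i(W)\ge\kappa T_i$. Now (5) at level $i$ gives
$$H\le(1+\eta_0)\,a_i(W)+\Delta.$$
The cell $A=A_i(W)$ belongs to $\mathcal A$ and contains $A_j^*(\theta)$. By Lemma III.4,
$$\lambda\log\frac1{\tilde\pi^\theta(A^c)}\ge\lambda\gamma T_j=6\kappa T_j>H.$$
Hence $\tilde q_\lambda(\theta,\mathcal A)\ge\min\{a_i(W),H\}$, and (6) holds again.

Take expectations over $(\theta,W,Z)$ and the maps $L_j$. Three events are not covered by (6).

- The event $H<4\kappa T_J$ contributes at most $4\kappa T_J$ to $\mathsf EH$.
- The event that $\theta$ is not $j(H)$-padded contributes at most $\eta_0\mathsf EH$, because $(\theta,H)$ is independent of the maps.
- The event that $\theta$ is $j(H)$-padded but $W\notin A^*_{j(H)}(\theta)$ contributes at most $\sum_j6\kappa T_je^{-\gamma T_j}\le\kappa T_J$.

Therefore
$$(1-\eta_0)\mathsf EH\le(1+\eta_0)\tilde Q_\lambda+5\kappa T_J+8n\log(1+2\mathsf EH)+18n.$$
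For $x\ge0$ we have $8n\log(1+2x)\le\eta_0x+1+8n\log(16n/\eta_0)$. As $\mathsf EH$ is finite, it follows that
$$(1-2\eta_0)\mathsf EH\le(1+\eta_0)\tilde Q_\lambda+C\kappa T_J.$$
Finally, $(1+\eta_0)/(1-2\eta_0)\le1+\eta$ and $\mathsf Eh\le\mathsf EH$. ∎

## IV. Two Examples

Theorem II.3 turns the search over all features into a question about partitions, to which standard tools apply. Proofs of the next two results are in the Appendix.

### A. Random Words

Draw $p=\lceil e^{mR}\rceil$ independent uniform words from $\{0,1\}^m$, where $R>0$. The alternatives, equally weighted, are these words seen through a binary symmetric channel with crossover probability $\epsilon\in(0,1/2)$. Let
$$\mathsf C(\epsilon)=\log2+\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon)$$
be its capacity.

**Theorem IV.1.** *There is a constant $K=K(\epsilon,R)>0$ such that the following hold with probability tending to one as $m\to\infty$.*

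1. *If $R<\mathsf C(\epsilon)$, then $V_2\ge m/K$.*
2. *If $R>\mathsf C(\epsilon)$, then $V_d\le Kd^8$ for every $d$.*

In the second case $I(\theta;Z)=(\mathsf C(\epsilon)-o(1))m$ by soft covering [15]. The $m$ coordinates together with $\log\bar\pi$ retain all of it. So the number of features needed to retain a fixed small fraction of the divergence jumps at capacity, from two to a power of $\log p$.

### B. A Continuum of Gaussian Signals

Let $\theta\sim N(0,s\,\mathrm{Id})$ in $\mathbb R^m$ and $\pi^\theta=N(\theta,\mathrm{Id})$. Then $I(\theta;Z)=\frac m2\log(1+s)$.

**Theorem IV.2.** *Fix $d\ge2$ and $a>0$, and let $s=m^a$. Then*
$$\lim_{m\to\infty}\frac{V_d}{I(\theta;Z)}=\max\Big\{0,\ 1-\frac2a\Big\}.$$

By data processing, features computed from $k$ linear projections of $Z$ retain at most the fraction $k/m$. For $a>2$, then, two nonlinear features do what no bounded number of principal components can. Any further fixed number of features adds nothing to first order.

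## V. Conclusions

In models (P) and (G), the feature extraction problem of [1] reduces to the design of a reliable quantizer, up to the losses stated in Theorem II.3. One feature retains at most $1+\log2$ nats against the mixture. Two features achieve the same order of growth as any fixed number, in the sense of Corollary II.4.

Three questions remain open. We have not tried to optimize the power of $d$. The upper bound refers to the cleaner observation $W$, so it does not describe a threshold such as $R=\mathsf C(\epsilon)$ itself. Finally, the theorem identifies the form of good features, but gives no efficient algorithm for finding the best quantizer of a given family.

## Appendix

### A. Proof of Lemma III.1

We use three standard facts.

- A compactly supported law on the positive definite matrices has a unique barycenter $\bar S$, characterized by $\mathsf E\log(\bar S^{-1/2}S\bar S^{-1/2})=0$ [11]. It depends measurably on the law.
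- If $g$ is a $\sqrt V$-Lipschitz function of a standard Gaussian vector, then $\mathsf P\{g-\mathsf Eg>t\}\le e^{-t^2/(2V)}$ [16, Thm. 5.6].
- The same bound holds for a function of independent letters if $\sum_i(g-\min_{w_i}g)^2\le V$ everywhere [16, Thm. 6.7].

Let $\bar S$ be the barycenter of $S(W)$ under $\tilde\pi^\theta$. For a unit vector $y$, put
$$g_y(w)=y^\top\log\big(\bar S^{-1/2}S(w)\bar S^{-1/2}\big)y.$$
It has mean zero. Since the logarithm is operator monotone,
$$|g_y(w)-g_y(w')|\le\rho(S(w),S(w')).$$
Moreover $\rho(S(w),\bar S)\le2\max_y|g_y(w)|$, with $y$ ranging over a $1/4$-net of the sphere of size at most $9^n$. It therefore suffices to show that $\pm g_y$ satisfy the concentration bound with $V=4\beta n^2T$.

Put $\Xi(z)=e^{-T}\mathrm{Id}+x(z)x(z)^\top$. Fix $w$, and write $S=S(w)$. For $y\ne0$, let $\nu_y$ be the probability measure with density $y^\top\Xi y/y^\top Sy$ with respect to the law of $Z$ given $W=w$. This density is at most $1+e^T\le e^{2T}$. So the relative entropy of $\nu_y$ with respect to that law is at most $2T$.

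*Case (G).* We have $\nabla\log(y^\top S(w)y)=\delta^{-1}\nu_y(Z-w)$. The variational formula for relative entropy, applied to linear functions, gives $|\nu_y(Z-w)|^2\le4\delta T$. Hence $S$ is $\sqrt{4T/\delta}$-Lipschitz for $\rho$, as required.

*Case (P).* Put $\alpha=\delta/|\mathsf X|$. For each $i$, let $w^i$ be any word that agrees with $w$ outside position $i$. Let $\ell_i\in[\alpha,1/\alpha]$ be the likelihood ratio of $Z$ given $w^i$ to $Z$ given $w$. It depends only on $Z_i$. Given $W=w$, the $\ell_i$ are therefore independent, with mean one.

Put $B_i=S^{-1/2}S(w^i)S^{-1/2}-\mathrm{Id}$. Since $\mathrm{Id}+B_i\succeq\alpha\,\mathrm{Id}$,
$$\rho(S,S(w^i))\le\|B_i\|/\alpha.$$

For a unit vector $y$, put $b_i=y^\top B_iy$, which equals $\nu_{S^{-1/2}y}(\ell_i-1)$. The variational formula and Hoeffding's lemma give, for all real $c_i$,
$$\sum_ic_ib_i\le2T+\sum_i\frac{c_i^2}{8\alpha^2}.$$
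Taking $c_i=4\alpha^2b_i$ yields $\sum_ib_i^2\le T/\alpha^2$.

Apply this to the coordinate vectors and to their normalized pairwise sums and differences. By polarization, each matrix entry has squares summing over $i$ to at most $T/\alpha^2$. Thus
$$\sum_i\rho(S,S(w^i))^2\le n^2T/\alpha^4=\beta n^2T$$
for every choice of the $w^i$, as required. ∎

### B. Proof of Lemma III.2

Consider the group of lower triangular matrices with positive diagonal. Write its elements as $e^aN$, with $a$ diagonal and $N$ unit lower triangular. The product rule is
$$(e^{a'}N')(e^aN)=e^{a'+a}\,(e^{-a}N'e^a)N. \tag{7}$$
It shows that Lebesgue measure $da\,dN$ is left invariant.

Put $b=T/(200n)$ and
$$\Omega(r,t)=\Big\{e^aN:\ |a_i-4ib|\le b+r\ \text{ for all }i,\quad |N_{ik}|\le\tfrac1{2n}+t\ \text{ for }i>k\Big\}.$$
Let $\Omega=\Omega(0,0)$. On $\Omega$ we have $\|N\|,\|N^{-1}\|\le2$ and $0\le a_i\le T/40$. So every element of $\Omega$, and its inverse, has norm at most $e^{T/20}$.

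Take a Poisson process on the product of the group with the time axis $(0,\infty)$, with intensity $da\,dN$ times Lebesgue measure. For $S=XX^\top$ with Cholesky factor $X$, let $L(S)$ be the first point to arrive in $X\Omega$. Almost surely this is defined for all $S$, since the points are dense and $X\Omega$ is compact with nonempty interior. The norm bound gives property 1.

For property 2, put $t=2e^{-b}$. We may assume $r<b$ and $2nt<1$, since the bound is otherwise trivial.

Every matrix within distance $r$ of $S$ has Cholesky factor $XY$ with $\|Y\|,\|Y^{-1}\|\le e^{r/2}$. Writing $Y=e^{a'}N'$, we get $|a_i'|\le r/2$ and $|N'_{ik}|\le e^r$.

On $\Omega$ we have $a_i-a_k\ge2b$ for $i>k$. The off-diagonal entries of $e^{-a}N'e^a$ are therefore at most $e^{r-2b}\le e^{-b}$ in absolute value. By (7), left multiplication by $Y$ changes each $a_i$ by at most $r$ and each $N_{ik}$ by at most $t$. The same is true of $Y^{-1}$. Hence
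$$\Omega(-r,-t)\subset Y\Omega\subset\Omega(r,t).$$

So $L$ is constant on the ball whenever the first point to arrive in $X\Omega(r,t)$ lies in $X\Omega(-r,-t)$. This event has probability
$$\Big(\frac{b-r}{b+r}\Big)^n\Big(\frac{1-2nt}{1+2nt}\Big)^{n(n-1)/2}\ge1-\frac{2nr}b-2n^3t.$$
Substituting the values of $b$ and $t$ gives the claim. ∎

### C. Proof of Theorem IV.1

*Part 1.* By the random coding bound [17], there is $E>0$ such that, with probability tending to one, maximum likelihood decoding has average error at most $e^{-Em}$. Use the decoding regions as cells.

At least three quarters of the words have error at most $4e^{-Em}$. At least three quarters have a region of $\bar\pi$-measure at most $4/p$. Thus
$$Q_{1/2}\ge\tfrac12\big(\min\{R,E/2\}\,m-\log4\big),$$
and Lemma II.2 applies.

*Part 2.* Choose $\tilde\epsilon\in(0,\epsilon)$ and $R'$ with $\mathsf C(\tilde\epsilon)<R'<R$. Model (P) holds with $W$ the output at crossover probability $\tilde\epsilon$, and with $\delta$ defined by $1-2\epsilon=(1-\delta)(1-2\tilde\epsilon)$.

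Let $U$ be the uniform distribution on the cube, and $D=e^{mR'}$. Let $\phi_\theta$ equal $d\tilde\pi^\theta/dU$ where this density is at most $D$, and zero elsewhere. By the law of large numbers, the discarded mass is at most $1/4$ for large $m$, for every $\theta$.

On $L^2(U)$, the operators $\phi_\theta\otimes\phi_\theta$ are independent and positive semidefinite, with norm at most $D$. Their mean has norm at most $1$. The matrix Bernstein inequality [18] bounds the probability that their average deviates from its mean by more than $1/m$ in norm by
$$2^{m+1}\exp\big(-p/(3Dm^2)\big),$$
which tends to zero. Assume this deviation does not occur.

The Bonami–Beckner inequality [19] gives $\mathsf E\,\tilde\pi^\theta(A)^2\le U(A)^{1+\tau}$ for a uniform word $\theta$, where $1+\tau=2/(1+(1-2\tilde\epsilon)^2)>1$. Let $b_A$ be the fraction of the $p$ words with $\tilde\pi^\theta(A)>1/2$. Each such word has $\langle\phi_\theta,\mathbf 1_A\rangle\ge1/4$. Hence, for all sets $A$,
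$$b_A\le16\big(U(A)^{1+\tau}+U(A)/m\big).$$

Since $\tilde\pi(A)\ge b_A/2$, every partition satisfies
$$\int\tilde q_\lambda\,d\mu\le\lambda\log2+\sum_Ab_A\log(2/b_A).$$

Cells with $U(A)^\tau\le1/m$ contribute at most $32\log(2p)/m$ to the sum, because a nonzero $b_A$ is at least $1/p$. Every other cell has $b_A\le32U(A)^{1+\tau}$, and so contributes at most a constant, depending on $\tau$, times $U(A)$.

The sum is therefore bounded in terms of $\epsilon$ and $R$. Theorem II.3 with $\eta=1$ completes the proof for $d\ge2$, and Lemma II.2 covers $d=1$. ∎

### D. Proof of Theorem IV.2

*Upper bound.* Take $\delta=1/2$, fix $\eta$, and let $\lambda$ be as in Theorem II.3. Fix a finite partition. Let $\Phi$ be the standard normal distribution function, and put
$$x_A(\theta)=\Phi^{-1}(\tilde\pi^\theta(A)).$$
By the Neyman–Pearson lemma, $x_A$ is $\sqrt2$-Lipschitz. For each $\theta$ it is positive for at most one cell.

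Put $r=\sqrt{m/\lambda}$. Fix a smooth increasing $\chi$, equal to zero on $(-\infty,1/2]$ and to a right angle on $[1,\infty)$. Given $\theta$, let a label $Y$ equal $A$ with probability $\sin^2\chi(x_A(\theta)/r)$, and be blank otherwise. Its Fisher information satisfies
$$4\sum_y\big|\nabla_\theta\sqrt{\mathsf P(Y=y\mid\theta)}\big|^2\le C\lambda/m.$$
The posterior densities of $\theta$ given $Y$ therefore have average Fisher information at most $m/s+C\lambda/m$.

Stam's inequality [20] states that a density on $\mathbb R^m$ with Fisher information $F$ has entropy at least that of $N(0,(m/F)\mathrm{Id})$. With Jensen's inequality it gives
$$I(\theta;Y)\le\frac m2\log\Big(1+\frac{C\lambda s}{m^2}\Big).$$

Suppose $\tilde q_\lambda(\theta,\mathcal A)>m$, with the maximum attained at $A$. Then $\tilde\pi^\theta(A^c)\le e^{-r^2}$, so $x_A(\theta)\ge r$ once $r\ge2$. For this $\theta$ the label is $A$ with certainty, while
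$$\mathsf P\{Y=A\}\le\mu\{x_A>0\}\le2\tilde\pi(A).$$
Thus $D(\mathsf P_{Y|\theta}\|\mathsf P_Y)\ge\tilde q_\lambda(\theta,\mathcal A)-\log2$.

It follows that $\tilde Q_\lambda\le m+\frac m2\log(1+C\lambda s/m^2)$ for large $m$. Apply (2), let $m\to\infty$, and then let $\eta\to0$.

*Lower bound.* Assume $a>2$. Put $\sigma=m\log m$, and let $\varphi$ be the density of $N(0,\sigma^2\mathrm{Id})$. Take a unit Poisson process $(U_k,t_k)$ on $\mathbb R^m\times(0,\infty)$. Assign each $z$ to the point that minimizes $t_k/\varphi(U_k-z)$.

Fix $\theta$, and number the points in increasing order of $\tau_k=t_k/\varphi(U_k-\theta)$. The $\tau_k$ form a unit Poisson process. The vectors $\xi_k=(U_k-\theta)/\sigma$ are independent standard Gaussians, independent of the $\tau_k$. Let $A$ be the cell of the first point.

With probability $1-o(1)$, for all $k\ge2$,
$$\log(\tau_k/\tau_1)\ge(\log m)^{-1/4}\log k,\qquad|\xi_k-\xi_1|^2\le32m\log k.$$
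The first holds because $\inf_{k\ge2}\log(\tau_k/\tau_1)/\log k$ is almost surely positive, with a law that does not depend on $m$. The second is a chi-square tail bound.

The point $\theta+N$ leaves $A$ only if $(\xi_k-\xi_1)^\top N\ge\sigma\log(\tau_k/\tau_1)$ for some $k\ge2$. On the event above, therefore,
$$\pi^\theta(A^c)\le\sum_{k\ge2}k^{-m(\log m)^{3/2}/64}.$$
The exponent of this bound is of larger order than $m\log s$.

It remains to bound $\bar\pi(A)$. The location of the point assigned to a fixed $z$ has density $\varphi(\cdot-z)$. Hence
$$\mathsf P\{z\in A\mid U_1\}\le\frac{\varphi(U_1-z)}{\varphi(U_1-\theta)}.$$
The density of $\bar\pi$ is at most $(\sigma^2/s)^{m/2}\varphi(0)$. Integrating over $z$ gives
$$\mathsf E[\bar\pi(A)\mid U_1]\le(\sigma^2/s)^{m/2}e^{|\xi_1|^2/2}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\log\frac1{\bar\pi(A)}\ge\frac m2\log\frac s{\sigma^2}-2m.$$

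These estimates are uniform in $\theta$. Averaging over $\theta$ and the Poisson process gives
$$Q_{1/2}\ge(1-o(1))\,\frac m2\,(a-2)\log m,$$
and Lemma II.2 completes the proof. ∎

## References

[1] D. Huang and S. Meyn, "Feature extraction for universal hypothesis testing via rank-constrained optimization," arXiv:1001.3090, 2010.

[2] J. Unnikrishnan, D. Huang, S. Meyn, A. Surana and V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," *IEEE Trans. Inf. Theory*, 2011.

[3] M. Collins, S. Dasgupta and R. Schapire, "A generalization of principal component analysis to the exponential family," *NIPS*, 2001.

[4] B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker, "On variational bounds of mutual information," *ICML*, 2019.

[5] E. Abdelaleem, K. M. Martini and I. Nemenman, "Accurate estimation of mutual information in high dimensional data," arXiv:2506.00330, 2025.

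[6] P. Gulati, E. Abdelaleem, A. Sederberg and I. Nemenman, "Mutual information and task-relevant latent dimensionality," arXiv:2602.08105, 2026.

[7] Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou, "Approximation in contrastive representation learning," arXiv:2610.15388, 2026.

[8] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[9] V. Singhal and T. Steinke, "Privately learning subspaces," *NeurIPS*, 2021.

[10] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 2005.

[11] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, 1977.

[12] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999, Ch. 3½.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

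[14] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," *FOCS*, 2008.

[15] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[17] R. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968, Ch. 5.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Ch. 9.

[20] A. Dembo, T. Cover and J. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.
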